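# Logistic Regression with Censored Covariates: The Exact Exponential Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose every entry of a logistic regression example is recorded with a known probability $\rho$ and is otherwise replaced by zero. For linear regression, the resulting bias has a closed-form correction. For the logistic link with an unknown covariate distribution, earlier methods either need $\rho>1/\pi$ and small coefficients, or pay a factor $e^{O(B/\rho)}$, where $B$ bounds the $\ell_1$ norm of the parameter. We determine the true price. In the parametric regime, censoring multiplies the minimax sample complexity by
$$\exp\big((c_\star+o(1))\,B/\sqrt\rho\big),\qquad c_\star=\max_{u>0}\frac{\log(1+u^2)}{4u}=0.2011\ldots,$$
as $\rho\to0$. The upper bound is attained by a stochastic gradient method whose loss carries an inverse probability weight on the label and on every covariate. It holds for all $\rho$ and $B$ and allows dependent data. As consequences, we learn autoregressive event networks at every retention rate and improve the sample complexity of learning Ising models with missing entries.

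## 1. Introduction

Logistic regression underlies preference learning, conversion prediction and the estimation of graphical models. In these applications, events often go unrecorded, and an unrecorded event can look exactly like one that never happened.

Wang et al. (2026) address this for dueling bandits, where a preference label survives with known probability $\rho$. Their estimator has no closed form, so they correct the loss instead of the estimate. They replace the label weights $y$ and $1-y$ by $y'/\rho$ and $1-y'/\rho$, where $y'$ is the recorded label. The loss is affine in the label, so its gradient becomes unbiased. Their covariates are always observed.

In a network, however, the label of one regression is a covariate of the next, and both are censored. Fully observed examples have probability $\rho^{d+1}$ in dimension $d$, so the incomplete ones cannot be discarded. The linear case was treated by Loh and Wainwright (2012) and Sportisse et al. (2020). For the logistic link there are two partial results. Mark et al. (2019) debias the logistic loss for autoregressive networks, assuming $B\le1$ and $\rho>1/\pi$. Goel et al. (2019) debias an exponential loss for Ising models, with a bound exponential in $B/\rho$. To our knowledge, it was open whether any exponential price is necessary, and what the right exponent is.

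We answer both questions. We keep the label weights of Wang et al. and use a loss that lets the same substitution be made in every covariate. There are many such losses, because each example can be given an arbitrary positive weight. We choose a weight that removes most of the variance of the gradient while retaining enough of its mean. The resulting price is $\exp(c_\star B/\sqrt\rho)$ up to lower-order terms in the exponent. A lower bound with the same constant $c_\star$ holds for every estimator.

## 2. Problem Setting

We write $\mu(u)=1/(1+e^{-u})$ for the logistic link and $\odot$ for the entrywise product. The letter $C$ denotes an absolute constant that may change between occurrences. The parameters $B\ge1$ and $\rho\in(0,1]$ are known, and
$$\Lambda=B/\sqrt\rho .$$
The maximum defining $c_\star$ is attained at $u_\star=1.980\ldots$.

**Modeling Labels.** In round $t$, a covariate vector $x_t\in[-1,1]^d$ is drawn from an unknown distribution that may depend on the history $\mathcal F_{t-1}$. Given $\mathcal F_{t-1}$ and $x_t$, the label $y_t\in\{0,1\}$ has mean $\mu(\theta^\star\cdot x_t)$, where $\|\theta^\star\|_1\le B$.

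**Modeling Censoring.** Let $b_{t,0},\dots,b_{t,d}$ be fresh independent Bernoulli$(\rho)$ variables. The learner sees only
$$y'_t=b_{t,0}\,y_t,\qquad z_{t,j}=b_{t,j}\,x_{t,j}\quad(j=1,\dots,d).$$
For covariates in $\{-1,1\}$, a zero flags a missing entry. For covariates in $\{0,1\}$, a zero is ambiguous.

**Performance Metric.** We count the examples needed to reach $\|\hat\theta-\theta^\star\|_2\le\varepsilon$. For this we use the usual conditions, with $\Sigma_t=\mathbb E[x_tx_t^\top\mid\mathcal F_{t-1}]$.

**Assumption 2.1.** For known $s\ge1$ and $\kappa\in(0,1]$:

- A1. $\theta^\star$ has at most $s$ nonzero entries.
- A2. $\Sigma_t\succeq\kappa I$ for all $t$.

We also bound the prediction error, which needs neither condition.

## 3. Algorithms

### 3.1 The Weighted Loss

We describe one round and drop $t$ from the data.

**Weighting the Label and the Covariates.** Put $\tilde y=y'/\rho$, as in Wang et al. (2026), and define
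$$F(v,z)=1+\frac{e^{vz}-1}{\rho},\qquad P(v)=\prod_{j=1}^dF(v_j,z_j).$$
Then $\mathbb E[P(v)\mid x]=e^{v\cdot x}$. This gives an unbiased estimate of the exponential loss $ye^{-\theta\cdot x/2}+(1-y)e^{\theta\cdot x/2}$, and is essentially the estimator of Goel et al. (2019). Bounding its second moment gives the exponent $2c_\star\Lambda$. The next step halves this exponent.

**Reducing the Variance.** At the current iterate $\theta_t$, let
$$u_j=\frac{\theta_{t,j}}{2\sqrt\rho},\qquad \mathcal I=\{j:0.4\le|u_j|\le16\}.$$
For $j\in\mathcal I$, set $a_j=\operatorname{arsinh}u_j$ and $\gamma_j=\sqrt\rho\cosh a_j$. For other $j$, set $a_j=\gamma_j=0$. With $K=\lceil\Lambda^{3/2}\rceil$ and $\xi$ uniform on $\{-1,1\}^d$, define
$$H(\xi)=\cos^{2K}\!\Big(\frac{a\cdot\xi}{\Lambda}\Big),\qquad Q(v)=\mathbb E_\xi\big[H(\xi)\,P(v+\gamma\odot\xi)\big].$$
The loss and gradient of round $t$ are
$$\mathcal L_t(\theta)=\tilde y\,Q(-\theta/2)+(1-\tilde y)\,Q(\theta/2),\qquad g_t=\nabla\mathcal L_t(\theta_t),\tag{1}$$
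where $a$ and $\gamma$ are held fixed when differentiating.

**Computing the Gradient.** The average over $\xi$ is evaluated exactly. Expanding the cosine gives
$$Q(v)=4^{-K}\sum_{l=-K}^{K}\binom{2K}{K+l}\prod_{j=1}^d\frac12\sum_{\xi=\pm1}e^{2\mathrm i\,l a_j\xi/\Lambda}F(v_j+\gamma_j\xi,z_j).$$
Prefix and suffix products therefore yield $g_t$ in $O(dK)$ arithmetic operations.

### 3.2 The Learner

Let $G$ and $\alpha$ be the constants in Lemmas B.1 and B.2, and set $V=(29G/\alpha)^2$.

> **Algorithm 1: Epoch$(c,R,n,\delta)$**
>
> 1. Set $\mathcal K=\{\theta:\|\theta\|_1\le B,\ \|\theta-c\|_1\le R\}$ and $\iota=\log(4d/\delta)$.
> 2. Set $q=2+\log d$, $p=q/(q-1)$, $\eta=R/(G\sqrt{n\iota})$ and $M=G\sqrt{n/\iota}$.
> 3. For $t=1,\dots,n$:
>    - Compute $\theta_t=\arg\min_{\theta\in\mathcal K}\ \eta\sum_{r<t}\tilde g_r\cdot\theta+\frac12\|\theta-c\|_p^2$.
>    - Read the next example and compute $g_t$ from (1).
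>    - Set $\tilde g_t=g_t\mathbf 1\{\|g_t\|_\infty\le M\}$.
> 4. Return the average of $\theta_1,\dots,\theta_n$.

**Restarting.** To reach accuracy $\varepsilon$ under Assumption 2.1, let $J\ge1$ be the least integer with $\sqrt{32s}\,2^{J-1}\varepsilon\ge B$. For $j=1,\dots,J$, set
$$\varepsilon_j=2^{J-j}\varepsilon,\quad R_j=\sqrt{32s}\,\varepsilon_j,\quad\delta_j=2^{j-J-1}\delta,\quad n_j=\Big\lceil\frac{128Vs\log(4d/\delta_j)}{\kappa^2\varepsilon_j^2}\Big\rceil .$$
Starting from $c_1=0$, run Epoch$(c_j,R_j,n_j,\delta_j)$. Form $c_{j+1}$ by keeping the $s$ entries of its output that are largest in absolute value. The estimate $\hat\theta$ is the output of the last epoch.

## 4. Theoretical Analysis

### 4.1 Upper Bound

Write
$$W=\exp\big(c_\star\Lambda+C(B+\sqrt\Lambda)\big).$$

**Theorem 4.1.** Let $B\ge1$, $\rho\in(0,1]$ and $\varepsilon,\delta\in(0,1)$. Each statement holds with probability at least $1-\delta$.

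(a) For i.i.d. covariates with any distribution, the output $\hat\theta$ of Epoch$(0,B,T,\delta)$ satisfies
$$\mathbb E_x\big[((\hat\theta-\theta^\star)\cdot x)^2\big]\le\sqrt{W\log(4d/\delta)/T}.$$

(b) Under Assumption 2.1, the restarted algorithm achieves $\|\hat\theta-\theta^\star\|_2\le\varepsilon$ using at most
$$W\,\frac{s\log(4d/\delta)}{\kappa^2\varepsilon^2}$$
examples.

The price $W$ does not depend on the dimension, the sparsity or the accuracy. For constant $B$ and $\rho$, part (b) recovers the rate $s\log d/\varepsilon^2$ of uncensored sparse regression.

The proof rests on an orthogonality. For $j\in\mathcal I$, the exponents $\theta_{t,j}/2\pm\gamma_j$ have product $-\rho$. This makes the two corresponding factors $F$ nearly orthogonal in the worst case $|x_j|=1$. The second moment of $Q$ is then controlled by a sum over sign vectors with weights $e^{\pm a\cdot\xi}$. That sum is dominated by rare, unbalanced sign vectors, which $H$ suppresses.

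### 4.2 Lower Bound

Call an estimator *$\varepsilon$-accurate on $\mathcal X$* if it achieves $\|\hat\theta-\theta^\star\|_2\le\varepsilon$ with probability at least $2/3$ on every i.i.d. instance that has covariates in $\mathcal X^d$ and satisfies Assumption 2.1.

**Theorem 4.2.** Let $\mathcal X$ be $\{0,1\}$ or $\{-1,1\}$. Suppose
$$\rho\le\tfrac1{100},\quad s\ge\Lambda,\quad d\ge Cs,\quad \kappa=\tfrac{\sqrt\rho}{5},\quad \varepsilon\le\frac{\rho^\Lambda}{12\sqrt s}.$$
Every estimator that is $\varepsilon$-accurate on $\mathcal X$ needs
$$T\ge\exp(c_\star\Lambda-3B)\,\frac{s\log(d/s)}{C\varepsilon^2}$$
examples, even if the labels are uncensored.

For these parameters, $\kappa^{-2}$ is absorbed in $W$. If also $d\ge s^2$, the two theorems show that the minimax sample complexity $T^\star$ satisfies
$$\log\frac{T^\star\varepsilon^2}{s\log d}=c_\star\frac{B}{\sqrt\rho}\,\big(1+O(\rho^{1/4})\big),$$
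uniformly in $B\ge1$.

The proof changes the parameter and simultaneously adjusts the covariate distribution to hide the change. The adjustment is a majority function defined on a small cube and extended multilinearly to the actual one.

### 4.3 Coarser Accuracy

Theorem 4.2 concerns small $\varepsilon$. At coarser accuracy, a learner can trade bias for variance.

**Theorem 4.3.** Let $k$ be an integer with $B\le k\le\Lambda$, and let $\varepsilon,\delta\in(0,1)$.

(a) Suppose Assumption 2.1 holds and $\varepsilon\ge\sqrt s\,(CB/k)^k/\kappa$. Then accuracy $\varepsilon$ is achievable with probability $1-\delta$ from
$$\rho^{-4}\Big(\frac{C\Lambda}{k}\Big)^{2k}\frac{s\log(4d/\delta)}{\kappa^2\varepsilon^2}$$
examples.

(b) Suppose $s\ge4k$, $d\ge Cs$, $\kappa=1/12$ and $\varepsilon\le(B/(6k))^k/(12\sqrt s)$. Every estimator that is $\varepsilon$-accurate on $\{-1,1\}$ needs
$$T\ge\Big(\frac{\Lambda}{4k}\Big)^{k}\frac{s\log(d/s)}{C\varepsilon^2}.$$

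With the other parameters fixed, the price is thus polynomial in $1/\rho$. Its degree must grow without bound as $\varepsilon\to0$.

## 5. Applications

### 5.1 Event Networks

A Bernoulli autoregressive network has states $X_t\in\{0,1\}^d$. Given the past, the entries of $X_{t+1}$ are independent with means $\mu(A_i\cdot X_t)$. Each event is recorded independently with probability $\rho$.

**Corollary 5.1.** Suppose each row $A_i$ is $s$-sparse with $\|A_i\|_1\le B$. One censored trajectory of length $Ws\log(4d/\delta)/\varepsilon^2$ suffices to estimate all rows to Euclidean error $\varepsilon$, with probability $1-\delta$.

This removes the restrictions $\rho>1/\pi$ and $B\le1$ of Mark et al. (2019). It needs neither stationarity nor mixing.

### 5.2 Ising Models

An Ising model on $\{-1,1\}^d$ has probabilities proportional to $\exp(\sum_{i<j}A_{ij}X_iX_j+\sum_ih_iX_i)$, with $A$ symmetric. Each spin is observed independently with probability $\rho$.

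**Corollary 5.2.** Suppose $|h_i|+\sum_{j\ne i}|A_{ij}|\le B/2$ for all $i$. Then $W\log(4d/\delta)/\varepsilon^4$ independent censored samples suffice to estimate all $A_{ij}$ to error $\varepsilon$, with probability $1-\delta$.

This improves the factor $e^{O(B/\rho)}$ of Goel et al. (2019) to $e^{O(B/\sqrt\rho)}$, with no assumption on the degree.

## 6. Related Work

### 6.1 Censored Labels

Vernade et al. (2020) study linear bandits in which a late conversion cannot be told apart from no conversion. Wang et al. (2026) treat the logistic case with the weighted loss that is our starting point. Unbiased label substitutions also appear in learning with noisy labels (Natarajan et al., 2013) and in positive-unlabeled learning (du Plessis et al., 2015). These works observe the covariates exactly.

### 6.2 Missing and Noisy Covariates

Robins et al. (1994) developed semiparametric theory for missing regressors when complete examples have probability bounded away from zero. Verchand and Montanari (2024) analyze imputation for logistic regression with Gaussian covariates. For Gaussian measurement error, Stefanski and Carroll (1987) introduced conditional scores. Our weight $H$ is inspired by the way those scores localize an estimating equation. Unbiased estimation through Taylor expansions was used by Cesa-Bianchi et al. (2011), and inverting an erasure channel is central to population recovery (Moitra and Saks, 2013).

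### 6.3 Graphical Models and Stochastic Optimization

The exponential loss is the interaction screening objective of Vuffray et al. (2016). Goel et al. (2019), the work closest to ours, debiased it coordinate by coordinate and minimized it with stochastic gradients. Hamilton et al. (2017) handle erasures in bounded-degree models. Jayakumar et al. (2026) approximate the screening gradient by polynomials, as we do in Theorem 4.3(a). The passage from prediction error to edge weights follows Klivans and Meka (2017).

Gradient truncation follows Nazin et al. (2019). Sparse restarts follow Agarwal et al. (2012) and Juditsky et al. (2023). Our contributions are the variance-reduced loss (1), its second-moment analysis, and the lower bounds.

## 7. Conclusion

With a suitable loss, inverse probability weighting attains the exact leading exponent for logistic regression with censored covariates.

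Two questions remain. The lower bounds use the freedom to choose the covariate distribution, so they do not show that Corollaries 5.1 and 5.2 are optimal for those narrower models. At coarse accuracy, Theorem 4.3 does not identify the constant in the exponent.

## Impact Statement

This work is theoretical and reports no experiments. Its guarantees assume independent censoring at a known rate, and do not cover data whose absence depends on the hidden values.

## Appendix A. Overview and Notation

Appendix B proves the upper bounds and the corollaries. Appendix C proves the lower bounds. We write $\Delta_t=\theta_t-\theta^\star$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

**Key Technical Tools.** We use three standard results.

**Fact A.1** (Follow the regularized leader; Shalev-Shwartz, 2012). Let $q\ge2$ and $p=q/(q-1)$, and let $\mathcal K$ be compact and convex. For any vectors $\tilde g_t$, the iterates in step 3 of Algorithm 1 satisfy, for all $\theta\in\mathcal K$,
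$$\sum_t\tilde g_t\cdot(\theta_t-\theta)\le\frac{\|\theta-c\|_p^2}{2\eta}+\eta(q-1)\sum_t\|\tilde g_t\|_q^2 .$$

**Fact A.2** (Sparse Varshamov–Gilbert; Rigollet and Hütter, 2023). For $1\le\ell\le n/8$, there is a family $\mathcal S$ of $\ell$-subsets of $\{1,\dots,n\}$ whose pairwise symmetric differences have size at least $\ell/2$, and with $\log|\mathcal S|\ge\frac\ell8\log(1+\frac n{2\ell})$.

**Fact A.3** (Fano). Suppose $\mathrm{KL}(\mathbb P_S\|\mathbb P_0)\le D$ for all $S\in\mathcal S$. From $T$ independent observations, a uniformly random $S$ is identified with probability at most $(TD+\log2)/\log|\mathcal S|$.

## Appendix B. Proofs for the Upper Bounds

**Proof Strategy.** We bound the mean of the gradient from below and its second moment from above. The ratio $G^2/\alpha^2$ then determines the sample size.

In B.1 and B.2, expectations are conditional on $\mathcal F_{t-1}$ and $x=x_t$. Since $|a_j|\le\min\{|u_j|,4\}$ and $\|u\|_1\le\Lambda/2$,
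$$|a\cdot\xi|\le\Lambda/2,\qquad\|a\|_2^2\le2\Lambda .$$
For $|\omega|\le1/2$ we have $e^{-\omega^2}\le\cos\omega\le e^{-\omega^2/2}$. Together with $\Lambda^{3/2}\le K\le2\Lambda^{3/2}$, this gives
$$e^{-4(a\cdot\xi)^2/\sqrt\Lambda}\le H(\xi)\le e^{-(a\cdot\xi)^2/\sqrt\Lambda}.\tag{2}$$

### B.1 Mean of the Gradient

**Lemma B.1.** With $\alpha=\frac14e^{-B/2-8\sqrt\Lambda}$, we have $\mathbb E[g_t]\cdot\Delta_t\ge\alpha(\Delta_t\cdot x)^2$.

*Proof.* Independence of the masks gives $\mathbb E\,Q(v)=h(x)e^{v\cdot x}$, where
$$h(x)=\mathbb E_\xi\big[H(\xi)e^{(\gamma\odot\xi)\cdot x}\big].$$
By Jensen's inequality and (2),
$$\log h(x)\ge\mathbb E_\xi\log H(\xi)\ge-4\|a\|_2^2/\sqrt\Lambda\ge-8\sqrt\Lambda .$$
The weight $\tilde y$ is independent of $z$ and has mean $\mu(\theta^\star\cdot x)$. Using $\mu(\pm\omega)=e^{\pm\omega/2}/(2\cosh(\omega/2))$, we get
$$\mathbb E[g_t]=\frac{h(x)}2\cdot\frac{\sinh(\Delta_t\cdot x/2)}{\cosh(\theta^\star\cdot x/2)}\,x .$$
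The claim follows from $\omega\sinh(\omega/2)\ge\omega^2/2$ and $\cosh(\theta^\star\cdot x/2)\le e^{B/2}$. ∎

### B.2 Second Moment of the Gradient

**Lemma B.2.** $\mathbb E\|g_t\|_\infty^2\le G^2:=\exp\big(c_\star\Lambda+C(B+\sqrt\Lambda)\big)$.

*Proof.* Fix $\sigma\in\{-1,1\}$ and evaluate $Q$ at $v=\sigma\theta_t/2$. It is a product of independent terms:
$$Q=\Psi\prod_{j\notin\mathcal I}F(v_j,z_j),\qquad\Psi=2^{-|\mathcal I|}\sum_{\xi\in\{\pm1\}^{\mathcal I}}H(\xi)\prod_{j\in\mathcal I}F(v_j+\gamma_j\xi_j,z_j).$$

*Coordinates outside $\mathcal I$.* We have
$$\mathbb E|F(v_j,z_j)|^2=|e^{v_jx_j}|^2+\frac{1-\rho}\rho|e^{v_jx_j}-1|^2\le e^{2|v_j|}\Big(1+\frac{|v_j|^2}\rho\Big).\tag{3}$$
The right side equals $e^{|\theta_{t,j}|}(1+u_j^2)$.

*Coordinates in $\mathcal I$.* For $\xi=\pm1$,
$$v_j+\gamma_j\xi=\sqrt\rho\,\beta_\xi,\qquad\beta_\xi=\xi e^{\sigma a_j\xi}.$$
Thus $\beta_+\beta_-=-1$ and $|\beta_\xi|\le33$. Put $E_\xi=e^{\sqrt\rho\beta_\xi x_j}-1=\sqrt\rho\beta_\xi x_j+O(\rho)$. The $2\times2$ Gram matrix of the factors $F(\sqrt\rho\beta_\xi,z_j)$ has entries
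$$\Gamma_j(\xi,\xi')=1+E_\xi+E_{\xi'}+\frac{E_\xi E_{\xi'}}\rho=1+x_j^2\beta_\xi\beta_{\xi'}+O(\sqrt\rho).$$
Because $\beta_+\beta_-=-1$, the matrix $D_j=\mathbf 1\mathbf 1^\top+\beta\beta^\top$ is diagonal. Its diagonal entries are
$$1+\beta_\xi^2=2\cosh(a_j)\,e^{\sigma a_j\xi}\ge1 .$$
Since $x_j^2\le1$, it follows that $0\preceq\Gamma_j\preceq(1+C\sqrt\rho)D_j$.

These inequalities are preserved by tensor products. Also $|\mathcal I|\le1.25\Lambda$, so $(1+C\sqrt\rho)^{|\mathcal I|}\le e^{CB}$. Viewing $H$ as a vector indexed by $\xi$,
$$\mathbb E\Psi^2=4^{-|\mathcal I|}H^\top\Big(\bigotimes_{j\in\mathcal I}\Gamma_j\Big)H\le e^{CB}\,\mathbb E_\xi\big[H(\xi)^2e^{\sigma a\cdot\xi}\big]\prod_{j\in\mathcal I}\cosh a_j .$$
By (2), $H(\xi)^2e^{\sigma a\cdot\xi}\le e^{\sqrt\Lambda/8}$.

*Adding the exponents.* For $j\in\mathcal I$, the definition of $c_\star$ gives
$$\log\cosh a_j=\tfrac12\log(1+u_j^2)\le2c_\star|u_j|.$$
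For $j\notin\mathcal I$, either $|u_j|<0.4$ or $|u_j|>16$. In both cases $\log(1+u_j^2)\le0.4|u_j|\le2c_\star|u_j|$. Since $2\|u\|_1\le\Lambda$,
$$\mathbb EQ^2\le U:=\exp\big(c_\star\Lambda+CB+\sqrt\Lambda/8\big).$$

*Derivatives.* Differentiating in $v_i$ replaces the factor $F(\omega,z_i)$ by $z_ie^{\omega z_i}/\rho$. For $i\notin\mathcal I$, the new factor has second moment at most $e^{|\theta_{t,i}|}/\rho$. For $i\in\mathcal I$, the new Gram matrix is at most $(C/\rho)I\preceq(C/\rho)D_i$. Hence $\mathbb E(\partial_iQ)^2\le CU/\rho$ for every $i$.

At most $2B/\rho$ coordinates have $|\theta_{t,i}|>\rho/2$, and we sum this bound over them. Every other coordinate lies outside $\mathcal I$ and satisfies $|F(v_i,z_i)|\ge1/2$, so $|\partial_iQ|\le4|Q|/\rho$ pointwise. Therefore
$$\mathbb E\|\nabla Q\|_\infty^2\le CBU/\rho^2.\tag{4}$$

Both label weights have absolute value at most $1/\rho$, so $\mathbb E\|g_t\|_\infty^2\le CBU/\rho^4$. Finally, $\rho^{-4}\le\Lambda^8\le e^{8\sqrt\Lambda}$. ∎

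### B.3 One Epoch

We allow a bias $\zeta\ge0$, which is zero for the gradient (1).

**Lemma B.3.** Suppose $\theta^\star\in\mathcal K$ and, for all $t$,
$$\mathbb E_t\|g_t\|_\infty^2\le G^2,\qquad\mathbb E_t[g_t]\cdot\Delta_t\ge\alpha\,\Delta_t^\top\Sigma_t\Delta_t-\zeta\|\Delta_t\|_1 .$$
Then, with probability at least $1-\delta$,
$$\frac1n\sum_{t=1}^n\Delta_t^\top\Sigma_t\Delta_t\le R\sqrt{\frac{V\iota}n}+\frac{2R\zeta}\alpha .$$

*Proof.* Since $e^\omega\le1+2\omega$ on $[0,1]$, we have $\mathbb E_t\exp(\|\tilde g_t\|_\infty^2/M^2)\le\exp(2G^2/M^2)$. By Markov's inequality, with probability $1-\delta/2$,
$$\sum_t\|\tilde g_t\|_\infty^2\le2nG^2+M^2\log(2/\delta)\le3nG^2 .$$
Let $Y_t=\tilde g_t\cdot\Delta_t$. We have $\|\cdot\|_q\le e\|\cdot\|_\infty$ and $q-1\le\iota$, so on this event Fact A.1 gives
$$\sum_tY_t\le(\tfrac12+3e^2)RG\sqrt{n\iota}\le23RG\sqrt{n\iota}.$$

Next, $\|\Delta_t\|_1\le2R$ implies $|Y_t|\le2RM$ and $\mathbb E_tY_t^2\le4R^2G^2$. Apply $e^{-\omega}\le1-\omega+\omega^2$, valid for $|\omega|\le1$, to $\omega=Y_t/(2RM)$. Markov's inequality for the resulting exponential supermartingale gives, with probability $1-\delta/2$,
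$$\sum_t(\mathbb E_tY_t-Y_t)\le\frac{2RG^2n}M+2RM\iota=4RG\sqrt{n\iota}.$$

Finally, $\mathbb E_t\|g_t-\tilde g_t\|_\infty\le G^2/M$, so truncation changes the sum of conditional means by at most $2RG\sqrt{n\iota}$. Altogether $\sum_t\mathbb E_t[g_t]\cdot\Delta_t\le29RG\sqrt{n\iota}$. Apply the second hypothesis and divide by $\alpha n$. ∎

### B.4 Proof of Theorem 4.1

Lemmas B.1 and B.2 give $V\le\exp(c_\star\Lambda+C(B+\sqrt\Lambda))$.

(a) Apply Lemma B.3 with $R=B$, and use convexity of $\Delta\mapsto\Delta^\top\Sigma\Delta$. The factor $B^2$ is absorbed in $W$.

(b) We show by induction that $\|\theta^\star-c_j\|_1\le R_j$. This holds for $j=1$ because $R_1\ge B$. If it holds for $j$, then Lemma B.3, A2 and convexity show that, with conditional probability $1-\delta_j$, the output $\bar\theta$ satisfies
$$\kappa\|\bar\theta-\theta^\star\|_2^2\le\frac{\kappa\varepsilon_j^2}2+\frac{2R_j\zeta}\alpha.\tag{5}$$
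Here $\zeta=0$, so $\|\bar\theta-\theta^\star\|_2\le\varepsilon_j$.

The vector $c_{j+1}$ is a nearest $s$-sparse vector to $\bar\theta$, so $\|c_{j+1}-\theta^\star\|_2\le2\varepsilon_j$. This difference is $2s$-sparse, so its $\ell_1$ norm is at most $\sqrt{8s}\,\varepsilon_j=R_{j+1}$. This completes the induction.

The failure probabilities sum to less than $\delta$, and $\varepsilon_J=\varepsilon$. Since $\varepsilon_j\le B$ and $V\ge B^2$, rounding at most doubles each $n_j$. Summing over $j$ gives $\sum_jn_j\le CVs\log(4d/\delta)/(\kappa^2\varepsilon^2)$. ∎

### B.5 Proof of Theorem 4.3(a)

For $v=\pm\theta_t/2$, expand the entire function $\omega\mapsto(\nabla P)(\omega v)$ at zero. Let $N(v)$ be the sum of its Taylor coefficients of degrees $0,\dots,k$. Replace the gradient in (1) by
$$g_t=\tfrac12\big[(1-\tilde y)N(\theta_t/2)-\tilde yN(-\theta_t/2)\big].$$

*Mean.* We have $\mathbb E[N(v)\mid x]=x\sum_{l\le k}(v\cdot x)^l/l!$. The calculation in Lemma B.1, with $h=1$, and the Taylor remainder bound give the second hypothesis of Lemma B.3 with
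$$\alpha=\tfrac14e^{-B/2},\qquad\zeta=e^{B/2}\Big(\frac{eB}{2k}\Big)^k .$$

*Second moment.* Inequality (3) and the argument for (4) remain valid for complex exponents, with $\mathcal I$ empty. For $|\omega|=k/\Lambda\le1$, the inequality $\log(1+u^2)\le|u|$ gives
$$\mathbb E\|(\nabla P)(\omega v)\|_\infty^2\le CB\rho^{-2}e^{B+k/2}.$$
Cauchy's integral formula and Minkowski's inequality then give
$$\mathbb E\|N(v)\|_\infty^2\le(k+1)^2(\Lambda/k)^{2k}\,CB\rho^{-2}e^{B+k/2}.$$
As $B\le k$, we may take $G^2=\rho^{-4}(C\Lambda/k)^{2k}$, and $V$ has the same form.

Run the restarted algorithm with these constants. The assumption on $\varepsilon$ ensures $\varepsilon_j\ge4\sqrt{32s}\,\zeta/(\alpha\kappa)$. The last term in (5) is then at most $\kappa\varepsilon_j^2/2$, and the rest of B.4 is unchanged. ∎

### B.6 Proofs of the Corollaries

*Corollary 5.1.* For row $i$, take $x_t=X_{2t-1}$ and $y_t=X_{2t,i}$. Let $\mathcal F_t$ contain the states and masks from time $0$ to time $2t$. Different examples use disjoint masks. Given $\mathcal F_{t-1}$, the entries of $x_t$ are independent with variance at least $e^{-B}/4$, so A2 holds with $\kappa=e^{-B}/4$. Apply Theorem 4.1(b) with failure probability $\delta/d$ to each row. ∎

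*Corollary 5.2.* For node $i$, take $y=\mathbf 1\{X_i=1\}$. Let $x$ be $X$ with entry $i$ replaced by the constant $1$, which the learner censors using its own coin. The model of Section 2 holds with $\theta_j^\star=2A_{ij}$ for $j\ne i$ and $\theta_i^\star=2h_i$. For any $\Delta$ and $j\ne i$,
$$\mathbb E(\Delta\cdot x)^2\ge\Delta_j^2\,\mathbb E\operatorname{Var}(X_j\mid X_{-j})\ge e^{-B}\Delta_j^2 .$$
Apply Theorem 4.1(a) with failure probability $\delta/d$ to each node. ∎

## Appendix C. Proofs for the Lower Bounds

**Proof Strategy.** We construct a function of the covariates whose conditional mean, given the label and the censored covariates, is extremely close to the label. We then use it to hide a change in the parameter.

### C.1 The Base Instance

Fix an integer $m\ge1$, a weight $w>0$ and a distribution $q_0$ on $\mathcal X$. Let $q_1(x)\propto q_0(x)e^{wx}$. Define
$$\mathbb P_0(x,y)\propto\prod_{j\le m}q_0(x_j)e^{ywx_j},\qquad(x,y)\in\mathcal X^d\times\{0,1\}.$$
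This is a logistic model with weight $w$ on each of the first $m$ coordinates. Given $y$, these coordinates are independent with law $q_y$. The other coordinates are uniform and independent of everything else.

For $j\le m$, let $\hat x_j=\mathbb E_0[x_j\mid z_j,y]$. Write the means of $q_0$ and $q_1$ as $c-\lambda$ and $c+\lambda$. Let $\nu>0$ bound $\operatorname{Var}(\hat x_j\mid y)$ for both values of $y$, and put
$$r=\sqrt{\lambda^2+\nu},\qquad\varrho=(1+\lambda^2/\nu)^{-m/2}.$$

**Lemma C.1.** There is a multilinear polynomial $\varphi$ on $\mathbb R^m$ such that
$$\mathbb E_0\big[(y-\varphi(\hat x))^2\big]\le\varrho,$$
and both $|\varphi|$ and $|1-\varphi|$ are at most $\min\{1,r\}^{-m}$ on $\mathcal X^m$.

*Proof.* Let $\varphi$ be the multilinear polynomial that equals $\mathbf 1\{\sum_j(\xi_j-c)>0\}$ on the cube $\{c-r,c+r\}^m$.

The two interpolation weights in coordinate $j$ are $\frac12(1\pm(x_j-c)/r)$. Their absolute values sum to $\max\{1,|x_j-c|/r\}$. In our constructions $c=0$ when $\mathcal X=\{-1,1\}$, and $c\in[0,1]$ when $\mathcal X=\{0,1\}$; we assume this throughout. Thus $|x_j-c|\le1$, which proves the pointwise bounds.

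Now fix $y$. Expand the multilinear polynomial $f=y-\varphi$ about the conditional mean of $\hat x$, with coefficients $f_A$ for $A\subseteq\{1,\dots,m\}$. By independence,
$$\mathbb E_0[f(\hat x)^2\mid y]\le\sum_Af_A^2\,\nu^{|A|}=\mathbb Ef(\xi)^2,$$
where the $\xi_j$ are any independent variables with the same mean as $\hat x_j$ and variance $\nu$.

Such variables can be supported on $\{c-r,c+r\}$: take $\xi_j=c+r$ with probability $\frac12(1+(2y-1)\lambda/r)$. Then $\mathbb Ef(\xi)^2$ is the probability that the majority vote differs from $y$. By the Chernoff bound, this is at most $(1-\lambda^2/r^2)^{m/2}=\varrho$. ∎

### C.2 Hiding a Change of Parameter

**Lemma C.2.** Let $\kappa_0\le1/4$ be a lower bound on the variances of $q_0$ and $q_1$, and set $\kappa=\kappa_0/3$. Suppose
$$s\ge\max\{2m,4\},\quad d\ge Cs,\quad mw+3\varepsilon\sqrt s\le B,\quad12\varepsilon\sqrt s\le\min\{1,r\}^m .$$
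Then every estimator that is $\varepsilon$-accurate on $\mathcal X$ needs $T\ge s\log(d/s)/(C\varrho\,\varepsilon^2)$, even with uncensored labels.

*Proof.* Let $\ell=\lfloor s/4\rfloor$ and $n=\lfloor(d-m)/2\rfloor$, and take $\mathcal S$ from Fact A.2. For $S\in\mathcal S$, define
$$\tau_S(x)=\frac{3\varepsilon}{\sqrt\ell}\sum_{j\in S}(x_{m+j}-x_{m+n+j}),\qquad\theta^S\cdot x=w\sum_{j\le m}x_j+\tau_S(x).$$
The vectors $\theta^S$ are $s$-sparse, have $\ell_1$ norm at most $B$, and are at Euclidean distance at least $3\varepsilon$ from each other. Moreover $|\tau_S|\le3\varepsilon\sqrt s\le1/4$ and $\mathbb E_0\tau_S^2\le18\varepsilon^2$.

*The alternatives.* With $\varphi=\varphi(x_1,\dots,x_m)$, let
$$D_S(x,1)=1+(e^{\tau_S}-1)(1-\varphi),\qquad D_S(x,0)=1+(e^{-\tau_S}-1)\varphi .$$
Since $|e^{\pm\tau_S}-1|\le2|\tau_S|$, Lemma C.1 gives $D_S\in[1/2,3/2]$. Define $\mathbb P_S=D_S\mathbb P_0/Z_S$, where $Z_S=\mathbb E_0D_S$.

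The identity $D_S(x,1)=e^{\tau_S}D_S(x,0)$ shows that $\mathbb P_S$ is exactly a logistic model with parameter $\theta^S$. Also $\mathbb P_S\ge\mathbb P_0/3$. Under $\mathbb P_0$, the coordinates are independent given $y$, with variances at least $\kappa_0$. Hence $\mathbb E_S[xx^\top]\succeq\kappa I$.

*Their divergence.* Give the learner the richer observation
$$O=(y,z_1,\dots,z_m,x_{m+1},\dots,x_d).$$
Its likelihood ratio is $\bar D_S/Z_S$, where $\bar D_S=\mathbb E_0[D_S\mid O]$. Given $O$, the first $m$ covariates are independent under $\mathbb P_0$. Since $\varphi$ is multilinear, $\bar D_S$ is obtained from $D_S$ by replacing $\varphi$ with $\varphi(\hat x)$. Thus
$$|\bar D_S-1|\le2|\tau_S|\,|y-\varphi(\hat x)| .$$
Under $\mathbb P_0$, $\tau_S$ is independent of $(y,\hat x)$. Bounding the KL divergence by the $\chi^2$ divergence,
$$\mathrm{KL}(\mathbb P_S^O\|\mathbb P_0^O)\le\frac{\operatorname{Var}_0(\bar D_S)}{Z_S^2}\le4\cdot4\cdot18\,\varepsilon^2\varrho=288\,\varepsilon^2\varrho .$$

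An $\varepsilon$-accurate estimator identifies $S$ with probability at least $2/3$. For $d\ge Cs$ we have $|\mathcal S|\ge8$ and $\log|\mathcal S|\ge s\log(d/s)/C$. Fact A.3 gives $288T\varepsilon^2\varrho\ge\frac13\log|\mathcal S|$, which proves the lemma. ∎

### C.3 Proof of Theorem 4.2

Take $w=2u_\star\sqrt\rho\le0.4$ and $m=\lfloor B/w\rfloor-1$. Then $1\le m\le\Lambda/2$ and $mw\le B-w$.

*Covariates in $\{-1,1\}$.* Take $q_0(x)\propto e^{-wx/2}$. Then $c=0$ and $\lambda=\tanh(w/2)$. The value $\hat x_j$ equals $x_j$ with probability $\rho$ and equals its conditional mean otherwise. So we may take $\nu=\rho(1-\lambda^2)$, which gives
$$\frac{\lambda^2}\nu=\frac{\sinh^2(w/2)}\rho\ge\frac{w^2}{4\rho}.\tag{6}$$
For our $w$, the right side is $u_\star^2$.

*Covariates in $\{0,1\}$.* Write $\pi_y=q_y(1)$ and take $\pi_0=1-\sqrt\rho$. The value $\hat x_j$ equals $1$ with probability $\rho\pi_y$, and otherwise equals $\pi_y(1-\rho)/(1-\rho\pi_y)$. Since $\pi_1\ge\pi_0$,
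$$\operatorname{Var}(\hat x_j\mid y)=\frac{\rho\pi_y(1-\pi_y)^2}{1-\rho\pi_y}\le\frac{\rho^2}{1-\rho}=:\nu .$$
From $1-\pi_1=\sqrt\rho/(1+\pi_0(e^w-1))$ we get
$$\lambda=\frac{\pi_1-\pi_0}2\ge\frac{\sqrt\rho\,\pi_0w}{2(1+w)}.$$
Therefore
$$\frac{\lambda^2}\nu\ge u_\star^2\,\frac{(1-\rho)(1-\sqrt\rho)^2}{(1+w)^2}\ge u_\star^2e^{-12\sqrt\rho}.$$

*Conclusion.* In both cases $r\ge\rho$, and the variances of $q_0$ and $q_1$ are at least $\kappa_0=0.6\sqrt\rho$. The assumption on $\varepsilon$ gives $12\varepsilon\sqrt s\le\rho^\Lambda\le\min\{1,r\}^m$ and $3\varepsilon\sqrt s\le w$. So Lemma C.2 applies. Since $\Lambda/(2u_\star)-2\le m\le\Lambda/2$,
$$\log\frac1\varrho\ge\frac m2\big(\log(1+u_\star^2)-12\sqrt\rho\big)\ge c_\star\Lambda-\log5-3B .$$
This proves the theorem. ∎

### C.4 Proof of Theorem 4.3(b)

Use the $\{-1,1\}$ construction with $m=k$ and $w=B/(2k)\le1/2$. Then $r\ge\lambda=\tanh(w/2)\ge B/(6k)$, and we may take $\kappa_0=1/4$. The assumption on $\varepsilon$ gives $12\varepsilon\sqrt s\le\min\{1,r\}^m$ and $mw+3\varepsilon\sqrt s\le B/2+1/4\le B$.

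By (6), $\lambda^2/\nu\ge(\Lambda/(4k))^2$, so $1/\varrho\ge(\Lambda/(4k))^k$. Lemma C.2 completes the proof. ∎
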